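\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}

\title{Total positivity of real numerical shadows\\ and generalized B-splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The numerical shadow of a Hermitian matrix is a B-spline with knots at the
eigenvalues. The real shadow of a real symmetric matrix is a generalized
B-spline, in which every knot has weight $k=1/2$ instead of $1$. We ask whether
the total positivity of B-splines survives for non-integer weights. Consider the
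generalized B-splines of weight $k>0$ built on $N$ consecutive terms of a knot
sequence, each starting $d$ knots after the previous one. We prove that they
form a totally positive system for all $N$ and all knot sequences if and only if
$dk\ge1$. In this case, for distinct knots, the Schoenberg--Whitney
interpolation theorem holds at all points where the densities are continuous.
In particular real shadows are totally positive for $d=2$, while for $d=1$ and
every $N\ge6$ this fails for some knots. The proof rests on a criterion for
splines which need not share their knots. It also shows that ordinary B-splines
remain totally positive when each of them picks its own knots, one from each of
a run of prescribed non-overlapping intervals.
\end{abstract}

\section{Introduction}

Let $A$ be a Hermitian matrix of order $N$ with eigenvalues
$a_1\le\dots\le a_N$. If a unit vector $u\in\mathbb{C}^N$ is drawn uniformly,
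the law of $\langle u|A|u\rangle$ is called the \emph{numerical shadow} of $A$
\cite{Shd,GS}. Its density is the B-spline with knots $a_1,\dots,a_N$, a fact
which goes back to Okounkov -- see \cite{Ol}. For a real symmetric $A$ one may
draw $u$ from the real sphere instead, which gives the \emph{real shadow}
\cite{Res}.

Dunkl, Gawron, Pawela, Pucha{\l}a and \.Zyczkowski \cite{Real} studied both
shadows as members of the family $\D(a_1,\dots,a_N;k_1,\dots,k_N)$ of laws of
$\sum a_jT_j$, where $(T_1,\dots,T_N)$ is a Dirichlet vector with parameters
$k_j>0$. Equal parameters $k=\frac12,1,2$ give the real, complex and quaternion
shadows. They call these laws \emph{generalized B-splines}, and they propose to
regard each eigenvalue in the real shadow as half of a knot. The same densities
appear in approximation theory as Dirichlet splines \cite{DM,KMR}, and in
statistics as Dirichlet means or Markov--Krein transforms \cite{CR,Ke}.

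In spline theory, however, the main object is the whole system of B-splines on a
knot sequence. This system is totally positive \cite{Ka,dB}. Consequently a
spline has no more sign changes than its coefficients, and the theorem of
Schoenberg and Whitney \cite{SW} tells exactly which interpolation problems are
solvable. It is natural to ask if these properties persist when knots are cut in
halves, or given any other weight.

\begin{definition}
A sequence of measures $\mu_i$ on $\R$ is \emph{totally positive} if
\[
\det\bigl[\mu_{i_p}(E_q)\bigr]_{p,q=1}^n\ge0
\]
for all $n$, all $i_1<\dots<i_n$ and all Borel sets $E_1<\dots<E_n$. Here $E<E'$
means that every point of $E$ lies to the left of every point of $E'$.
\end{definition}

If the measures have densities $f_i$, this implies
$\det[f_{i_p}(x_q)]\ge0$ at points of continuity $x_1<\dots<x_n$. Given knots
$a_1\le a_2\le\cdots$, a weight $k>0$ and integers $N\ge2$, $d\ge1$, we consider
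the system
\begin{equation}\label{system}
\mu_i=\D(a_{di+1},\dots,a_{di+N};k,\dots,k),\qquad i=0,1,2,\dots
\end{equation}

For integer $k$ these are B-splines with multiple knots, and the classical
theory applies. Its shortest proof \cite{dBD} inserts knots one at a time, by a
three-term identity which is not available for non-integer $k$. The closest
work known to us is the probabilistic study of Dirichlet splines by Karlin,
Micchelli and Rinott \cite{KMR}, which has log-concavity and total positivity
among its topics. Carlson and Gustafson \cite{CG} studied total positivity of
two-knot Dirichlet averages as functions of the two knots, and Foucart \cite{Fo}
compared the zeros of derivatives of two B-splines with interlacing knots. To
our knowledge the system \eqref{system} with non-integer $k$ has not been
treated.

The goal of this work is to show that \eqref{system} is totally positive for all
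$N$ and all knots exactly when $dk\ge1$, that is, when each step advances by at
least one whole knot. In Sec.~\ref{sec:dir} we recall the Dirichlet distribution
and encode the knots by a function called the profile. In Sec.~\ref{sec:crit} we
prove, by a minimum principle, a sufficient condition for total positivity in
terms of profiles. The main result, Theorem~\ref{main}, is given in
Sec.~\ref{sec:main} together with examples. The Schoenberg--Whitney theorem is
extended in Sec.~\ref{sec:SW}. Proofs of the lemmas are collected in
Appendix~\ref{app}.

\section{The Dirichlet distribution and its profile}\label{sec:dir}

A \emph{knot measure} is a finite sum $\nu=\sum_j k_j\delta_{a_j}$ with
$k_j>0$. We denote its mass by $\theta=\sum_j k_j$ and write $\D(\nu)$ for
$\D(a_1,\dots,a_N;k_1,\dots,k_N)$. This law depends weakly continuously on the
knots. It is determined by the Markov--Krein identity \cite{CR,Real}
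\begin{equation}\label{MK}
\int(z-x)^{-\theta}\,d\D(\nu)(x)=\prod_j(z-a_j)^{-k_j},
\qquad z\in\mathbb{C}\setminus(-\infty,\max_j a_j],
\end{equation}
with principal branches. We shall use two standard properties of the Dirichlet
distribution, in which $\E$ denotes the average of a random measure.

\begin{lemma}\label{mix}
\textup{(a)} If $\nu=\nu_1+\dots+\nu_m$ and $\nu_j$ has mass $\theta_j$, then
\[
\D(\nu)=\E\,\D(\tau_1,\dots,\tau_m;\theta_1,\dots,\theta_m),
\]
where the $\tau_j$ are independent with laws $\D(\nu_j)$.

\textup{(b)} $\D(\nu)=\E\,\D(\nu+\delta_\tau)$, where $\tau$ has the law
$\nu/\theta$.
\end{lemma}

Suppose that $\nu$ has at least two distinct knots. Split it into the parts on
the two sides of a gap between adjacent knots. Part (a) then represents
$\D(\nu)$ as a mixture of beta laws whose supports cover the gap. Hence
$\D(\nu)$ has a density which is real analytic away from the knots. Strictly
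between the extreme knots this density is locally bounded away from zero,
because the same is true of the Dirichlet density in the open simplex.

\begin{definition}
A \emph{profile} of mass $\theta$ is a measurable function
$L:\R\to[0,\theta]$ which equals $0$ near $-\infty$ and $\theta$ near $+\infty$.
Its \emph{transform} is
\begin{equation}\label{Phi}
\Phi_L(z)=(z-y)^{-\theta}\exp\Bigl(-\int_{-\infty}^{y}\frac{L(t)}{z-t}\,dt\Bigr),
\end{equation}
where $y$ is any point such that $L=\theta$ on $(y,\infty)$.
\end{definition}

The transform does not depend on the choice of $y$. This is the exponential
representation familiar from the Markov--Krein correspondence \cite{Ke}. The
profile of a knot measure is $L(t)=\nu((-\infty,t))$, and for it \eqref{Phi}
equals the product in \eqref{MK}. Our proof will also pass through profiles
which are not monotone.

We identify a series $\Phi=\sum_{m\ge0}c_mz^{-\theta-m}$ with the linear
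functional on polynomials given by
\[
x^m\longmapsto \frac{m!\,c_m}{(\theta)_m},\qquad
(\theta)_m=\theta(\theta+1)\cdots(\theta+m-1).
\]
By the binomial series, $(z-y)^{-\theta}$ is the evaluation at $y$, and the
product in \eqref{MK} is the integral with respect to $\D(\nu)$.

\section{B-splines with individual knots}\label{sec:crit}

Let $K$ be a compact interval. A \emph{test polynomial} on $K$ is a real
antisymmetric polynomial $\Delta(x_1,\dots,x_n)$ which is nonnegative for
$x_1\le\dots\le x_n$ in $K$.

\begin{lemma}\label{test}
Let $\mu_1,\dots,\mu_n$ be probability measures on $K$. Then
$\det[\mu_i(E_l)]\ge0$ for all Borel sets $E_1<\dots<E_n$ if and only if
$\int\Delta\,d\mu_1\cdots d\mu_n\ge0$ for all test polynomials on $K$.
In particular, total positivity of measures on $K$ is preserved by weak limits.
\end{lemma}

\begin{definition}
Let $L_1,\dots,L_n$ be profiles of mass $\theta$, and put $L_0\equiv\theta$,
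$L_{n+1}\equiv0$. Let $J_i=(u_i,v_i)$, with $u_i\le v_i$, be bounded intervals
such that both $u_i$ and $v_i$ are nondecreasing in $i$. The system
$(L_i,J_i)_{i=1}^n$ is \emph{admissible} if for almost every $t$ we have
$L_i(t)=0$ when $t<u_i$, $L_i(t)=\theta$ when $t>v_i$, and
\begin{equation}\label{adm}
L_i(t)-L_l(t)\ \ge\ \#\{j:\ i<j<l,\ t\in J_j\},\qquad 0\le i<l\le n+1.
\end{equation}
\end{definition}

Every subsystem of an admissible system is admissible. To check \eqref{adm} at a
point $t$ which is not an endpoint, put $p=\#\{j:v_j<t\}$ and $q=\#\{j:u_j<t\}$.
Then $t\in J_j$ exactly for $p<j\le q$, while $L_j(t)=\theta$ for $j\le p$ and
$L_j(t)=0$ for $j>q$. Thus \eqref{adm} is equivalent to
\begin{equation}\label{adm2}
L_i(t)-L_l(t)\ge l-i-1,\qquad p\le i<l\le q+1.
\end{equation}

\begin{theorem}\label{crit}
Let $\nu_1,\dots,\nu_n$ be knot measures of the same mass. If their profiles,
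with some intervals $J_i$, form an admissible system, then
$\D(\nu_1),\dots,\D(\nu_n)$ is totally positive.
\end{theorem}

\begin{proof}
Write $\Phi_i=\Phi_{L_i}$. By Lemma~\ref{test}, applied to every subsystem, it
suffices to prove that
\begin{equation}\label{claim}
W:=(\Phi_1\otimes\dots\otimes\Phi_n)(\Delta)\ge0
\end{equation}
for every compact interval $K$, every test polynomial $\Delta$ on $K$ and every
admissible system with $u_i,v_i\in K$. We do so for arbitrary profiles, by
induction on $n$; the case $n=0$ is trivial. Note that $W$ is multilinear and
involves finitely many coefficients of each series. Derivatives and error terms
below are understood coefficientwise.

\emph{Step 1: a minimal counterexample.}
Fix $K$ and $\Delta$, and suppose that \eqref{claim} fails for some system. The
admissible systems with endpoints in $K$ form a compact set, with the weak-$*$
topology of $L^\infty(K)$ for the profiles and the usual topology for the
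endpoints. Indeed, the constraints are linear in the profiles, and the indicator
functions of the $J_j$ depend continuously in $L^1$ on the endpoints. The
function $W$ is a polynomial in the moments $\int_Kt^mL_i(t)\,dt$, so it is
continuous.

Choose a system minimizing $W+\varepsilon v_n$, where $\varepsilon>0$ is so small
that its value $w$ of $W$ is negative. Put $y=v_n$. Then
\begin{equation}\label{min}
W\ge w\quad\text{for every admissible system with the same intervals.}
\end{equation}
Let $W_i(\Psi)$ denote the value of $W$ when $\Phi_i$ is replaced by a series
$\Psi$, and define $\Phi_{n+1}=(z-y)^{-\theta}$. We have
\begin{equation}\label{next}
W_i(\Phi_{i+1})\ge0,\qquad 1\le i\le n.
\end{equation}
For $i<n$ the left side vanishes by antisymmetry. For $i=n$ this is the induction
hypothesis for the first $n-1$ profiles and the test polynomial
$\Delta(x_1,\dots,x_{n-1},y)$ on $K\cap(-\infty,y]$. In particular
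$\Phi_n\ne\Phi_{n+1}$, and so $u_n<y$.

\emph{Step 2: for every $i$ with $v_i=y$,}
\begin{equation}\label{ci}
c_i:=W_i\Bigl(\frac{\Phi_i}{z-y}\Bigr)\ge0.
\end{equation}
Put $D=L_i-L_{i+1}\ge0$, and for $u_i\le s<y$ let
\[
\Xi_s=\Phi_i\exp\int_s^y\frac{D(t)}{z-t}\,dt,\qquad
\Psi_s=\frac{z-y}{z-s}\,\Xi_s .
\]
These are the transforms of the profiles obtained from $L_i$ by replacing it on
$(s,y)$ with $L_{i+1}$ and with $L_{i+1}+1$, respectively. In particular
$\Xi_{u_i}=\Phi_{i+1}$.

The second replacement preserves admissibility. Indeed, $(s,y)\subset J_i$, so
for almost every $t\in(s,y)$ and for $0\le j<i<l\le n+1$, condition \eqref{adm}
gives
\begin{align*}
L_j-(L_{i+1}+1)&\ge\#\{m:j<m\le i,\ t\in J_m\}-1=\#\{m:j<m<i,\ t\in J_m\},\\
(L_{i+1}+1)-L_l&\ge1+\#\{m:i+1<m<l,\ t\in J_m\}\ge\#\{m:i<m<l,\ t\in J_m\}.
\end{align*}
The case $j=0$ also shows that the new profile does not exceed $\theta$. By
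\eqref{min} we get $W_i(\Psi_s)\ge w$.

The series $\Xi_s$ is Lipschitz in $s$, and for almost every $s$
\[
\frac{\partial\Xi_s}{\partial s}=-\frac{D(s)}{z-s}\,\Xi_s
=\frac{D(s)}{y-s}\,(\Psi_s-\Xi_s).
\]
Hence $h(s)=W_i(\Xi_s)-w$ satisfies
\[
h'(s)\ge-\frac{D(s)}{y-s}\,h(s).
\]
Thus $h(s)\exp\int_{u_i}^sD(t)(y-t)^{-1}dt$ is nondecreasing. By \eqref{next} we
have $h(u_i)\ge-w>0$, so $h>0$ on $[u_i,y)$.

On the other hand, put $\delta(s)=\int_s^yD(t)\,dt$, so that
$0\le\delta(s)\le\theta(y-s)$. Expanding the exponential in $\Xi_s$ and using
$W_i(\Phi_i)=w$, we find
\[
h(s)=\delta(s)\bigl(c_i+O(y-s)\bigr),\qquad s\to y.
\]
Since $h(s)>0$, inequality \eqref{ci} follows.

\emph{Step 3: moving the right end.}
For small $\eta>0$ and every $i$ with $v_i=y$, replace $v_i$ by $y-\eta$ and set
$L_i=\theta$ on $(y-\eta,y)$. As $u_n<y$, the new system is admissible. Each of
the affected transforms is multiplied by
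\[
\exp\Bigl(-\int_{y-\eta}^y\frac{\theta-L_i(t)}{z-t}\,dt\Bigr)
=1-\frac{e_i}{z-y}+O(\eta^2),\qquad 0\le e_i\le\theta\eta .
\]
By \eqref{ci}, the new value of $W$ is
$w-\sum e_ic_i+O(\eta^2)\le w+O(\eta^2)$. Meanwhile $\varepsilon v_n$ has
decreased by $\varepsilon\eta$. For small $\eta$ this contradicts minimality.
\end{proof}

The theorem gives information even about ordinary B-splines: they need not agree
on the positions of their common knots.

\begin{corollary}\label{own}
Let $N\ge2$, and let $I_1,\dots,I_{n+N-1}$ be compact intervals with
$\max I_j\le\min I_{j+1}$. For each $i$ separately choose any knots
$\tau^{(i)}_j\in I_j$, $i\le j\le i+N-1$. Then the system
\[
\D\bigl(\tau^{(i)}_i,\dots,\tau^{(i)}_{i+N-1};1,\dots,1\bigr),\qquad i=1,\dots,n,
\]
is totally positive.
\end{corollary}

\begin{proof}
Enlarging the intervals, we may assume $I_j=[y_{j-1},y_j]$. Take
$J_i=(y_{i-1},y_{i+N-1})$. For $t\in(y_{m-1},y_m)$ we have $p\ge m-N$, $q\le m$,
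and $L_i(t)+i\in\{m,m+1\}$ for $p<i\le q$. Hence $L_i(t)+i\ge m$ for
$p\le i\le q$, and $L_l(t)+l\le m+1$ for $p<l\le q+1$. This gives \eqref{adm2}.
For $t$ outside all the $I_j$ we have $p=q$ and there is nothing to check.
\end{proof}

For arbitrary weights the following condition on neighbouring profiles is
convenient.

\begin{proposition}\label{gap}
Let $\nu_1,\dots,\nu_n$ be knot measures of the same mass $\theta>0$. Suppose
that their profiles satisfy $L_i\ge L_{i+1}$ everywhere, and $L_i\ge L_{i+1}+1$
wherever both values lie in $(0,\theta)$. Then $\D(\nu_1),\dots,\D(\nu_n)$ is
totally positive.
\end{proposition}

\begin{proof}
By Lemma~\ref{mix}(b) and multilinearity of determinants, it suffices to treat
the measures $\nu_i+\delta_{\tau_i}$ of mass $\theta+1$, where $\tau_i$ is any
knot of $\nu_i$. Their profiles satisfy $L_i\le\widetilde L_i\le L_i+1$. Let
$u_i,v_i$ be the extreme knots of $\nu_i$. They are nondecreasing in $i$, since
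$L_i\ge L_{i+1}$.

Let $t$ be different from all knots, with $p<q$. The numbers
$L_{p+1}(t),\dots,L_q(t)$ lie in $(0,\theta)$ and decrease by steps of at least
one. Therefore, at $t$, for indices $i,l$ in $\{p+1,\dots,q\}$,
\begin{gather*}
\widetilde L_i-\widetilde L_l\ge l-i-1\quad(i<l),\qquad
\widetilde L_i\ge q-i,\\
\theta+1-\widetilde L_l\ge l-p-1,\qquad \theta+1\ge q-p .
\end{gather*}
These are all the cases of \eqref{adm2}, and Theorem~\ref{crit} applies.
\end{proof}

\section{Shadows with consecutive knots}\label{sec:main}

We now return to the system \eqref{system}.

\begin{theorem}\label{main}
Let $k>0$, and let $d\ge1$ and $N\ge2$ be integers.
\begin{enumerate}
\item[\textup{(i)}] If $dk\ge1$, or if $d=1$ and $k\ge1-1/N$, then
\eqref{system} is totally positive for every nondecreasing sequence of knots.
\item[\textup{(ii)}] If $dk<1$, then for every sufficiently large $N$ there are
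strictly increasing knots for which \eqref{system} is not totally positive. For
$d=1$ such knots exist whenever $k<1-2/(N-1)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of part (i)}

We may restrict attention to finitely many $\mu_i$ and their knots. With
$F(t)=k\,\#\{j:a_j<t\}$ and $\theta=Nk$, the profile belonging to $\mu_i$ is
\[
L_i(t)=\min\bigl\{\max\{F(t)-idk,\,0\},\,\theta\bigr\}.
\]
If $dk\ge1$, Proposition~\ref{gap} applies.

Let $d=1$ and $1-1/N\le k<1$. Number the profiles from $1$, and let $J_i$ be the
open interval between the extreme knots. At a point $t$ which is not a knot, the
values $L_p(t),\dots,L_{q+1}(t)$ are strictly decreasing multiples of $k$ in
$[0,Nk]$. For $p\le i<l\le q+1$ we thus have $l-i\le N$ and
\[
L_i(t)-L_l(t)\ge(l-i)k\ge l-i-1 .
\]
Hence Theorem~\ref{crit} applies. \qed

\subsection{Proof of part (ii)}

Since $dk<1$, there is a positive integer $M$ with
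\[
Mk\notin\Z,\qquad Mk<r:=\Bigl\lfloor\frac{M-1}{d}\Bigr\rfloor-1 .
\]
We construct a counterexample for every $N>M$. For $d=1$ one can take the least
$M$ with $M(1-k)>2$, because then $M(1-k)<3$ and so $Mk\notin\Z$. This yields the
last assertion of the theorem.

By Lemma~\ref{test}, a failure of total positivity persists under small
perturbations of the knots, so we may use repeated knots. Put the first $rd$
knots at $-1$, the next $N-M+d$ at $0$, and the others at $1$. For $0\le i\le r$
we get $\mu_i=\D(-1,0,1;\alpha_i,\kappa,\beta_i)$, where
\[
\alpha_i=(r-i)dk,\qquad \kappa=(N-M+d)k,\qquad \beta_i=(M-d)k-\alpha_i>0,
\]
and the knot $-1$ is absent for $i=r$. Moreover $\mu_{r+1}=\D(0,1;(N-M)k,Mk)$.
Set $\gamma=(M-d)k-1$ and $\gamma'=Mk-1$. Then
\begin{equation}\label{exps}
-1<\gamma<\gamma'<\min\{\gamma+1,\,r-1\},\qquad
\gamma'\notin\Z\cup(\gamma+\Z).
\end{equation}
Up to positive constants, the densities on $0<x<1$ are
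\[
f_r=x^{\gamma}(1-x)^{\kappa-1},\qquad f_{r+1}=x^{\gamma'}(1-x)^{(N-M)k-1},
\]
and, for $i<r$,
\begin{align*}
f_i&=\int_0^{(1-x)/2}t^{\alpha_i-1}(1-x-2t)^{\kappa-1}(x+t)^{\beta_i-1}\,dt\\
&=C_i\,(1-x)^{\alpha_i+\kappa-1}(1+x)^{\beta_i-1}\,
{}_2F_1\Bigl(1-\beta_i,\kappa;\alpha_i+\kappa;\frac{1-x}{1+x}\Bigr)
\end{align*}
by Euler's integral. The functions $f_0,\dots,f_r$ have different exponents at
$x=1$, so they are linearly independent.

At argument $1$ the hypergeometric equation has the exponents $0$ and
$\alpha_i+\beta_i-1=\gamma$. Thus every $f$ in the span of $f_0,\dots,f_r$ has
near $x=0$ the form
\[
f(x)=P(x)+x^\gamma\ell(x)\,Q(x).
\]
Here $P,Q$ are analytic at $0$, and $\ell(x)=\log x$ if $\gamma$ is an integer,
$\ell(x)=1$ otherwise. Write $f\gg g$ if $g=o(f)$ as $x\to0^+$. By \eqref{exps},
the leading term of a nonzero $f$ cannot have the exponent $\gamma'$. So either
$f\gg f_{r+1}$ or $f_{r+1}\gg f$. In the second case call $f$ \emph{small}.

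The $r$ linear conditions $P=O(x^{r-1})$ and $Q(0)=0$ force $f$ to be small,
again by \eqref{exps}. Hence the span of $f_0,\dots,f_r$ contains a nonzero small
function, while $f_r$ is not small. Removing one generator lowers the dimension
of the subspace of small functions by at most one. Therefore, for some $j$, the
small functions in $V=\operatorname{span}(f_j,\dots,f_r)$ form a subspace of
dimension exactly one. Eliminating leading terms, we obtain a basis
$h_1,\dots,h_m$ of $V$, consisting of functions positive near $0$, with
\begin{equation}\label{scale}
h_1\gg\dots\gg h_{m-1}\gg f_{r+1}\gg h_m .
\end{equation}

If $g_1\gg g_2\gg\cdots$ are finitely many functions positive near $0$, then
$\det[g_a(x_b)]>0$ for some $0<x_1<x_2<\cdots<1$. This follows by induction, on
letting $x_1\to0$. Suppose now that \eqref{system} is totally positive. Applied
to $h_1,\dots,h_m$, the observation shows that the change of basis from
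$(f_j,\dots,f_r)$ to $(h_1,\dots,h_m)$ has positive determinant. Hence the
determinant of $(h_1,\dots,h_m,f_{r+1})$ is nonnegative at all increasing points
of $(0,1)$. Applied to \eqref{scale}, the observation shows that this
determinant is negative somewhere, a contradiction. \qed

\subsection{Examples}

\emph{Real shadows.} Take $k=1/2$. For every $N\ge2$ the real shadows of the
matrices
\[
A_i=\mathrm{diag}(a_{2i+1},\dots,a_{2i+N}),\qquad i=0,1,2,\dots,
\]
are totally positive. For even $N$ this says that every knot of a B-spline basis
can be split into two halves, in any way which respects their order, without
loss of total positivity. By the variation diminishing property
\cite[Ch.~5]{Ka}, a combination $\sum c_if_i$ of these densities has, away from
the knots, no more sign changes than the sequence $(c_i)$. If the spectrum
advances by a single eigenvalue instead, total positivity fails for some knots
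whenever $N\ge6$.

\emph{Equidistant knots.} Let $X$ have the law $\D(0,1,\dots,N-1;k,\dots,k)$, and
let $dk\ge1$. Then the polynomial
\[
\sum_j\Pr\{dj\le X<d(j+1)\}\,\zeta^j
\]
has only real zeros. Indeed, the measures \eqref{system} are now translates of
one another, so the Toeplitz matrix of the coefficients is totally positive. For
a finite nonnegative sequence this is equivalent to reality of the zeros
\cite{ASW}. The case $k=d=1$ is the classical one of the Eulerian polynomials.

\emph{Log-concavity.} If all $k_j\ge1$, the Dirichlet density is log-concave, and
so is $\D(\nu)$ by the theorem of Pr\'ekopa \cite{Pr}. The case $n=2$ of
Theorem~\ref{crit} shows that it is enough to assume this for the extreme knots.

\begin{corollary}
If $N\ge2$, $a_1<\dots<a_N$ and $k_1,k_N\ge1$, then
$\D(a_1,\dots,a_N;k_1,\dots,k_N)$ has a log-concave density, whatever the other
positive weights are. In particular, the real shadow of a non-scalar real
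symmetric matrix is log-concave if both extreme eigenvalues are multiple.
\end{corollary}

\begin{proof}
Let $L_1$ be the profile, $L_2(t)=L_1(t-h)$ with $h>0$, $J_1=(a_1,a_N)$ and
$J_2=J_1+h$. Then $L_1\ge L_2$, $L_1\ge1$ on $J_2$, $\theta-L_2\ge1$ on $J_1$, and
$\theta\ge2$. This gives \eqref{adm}. The determinant at the points $x<x+h$
yields $f(x)^2\ge f(x-h)f(x+h)$ for all but finitely many $x$. Since $\log f$ is
locally integrable on $J_1$, its second distributional derivative is
nonpositive.
\end{proof}

\section{Interpolation}\label{sec:SW}

In this section the knots are strictly increasing. We denote by $f_i$ the
density of the measure $\mu_i$ in \eqref{system}, and put
$J_i=(u_i,v_i)=(a_{di+1},a_{di+N})$. To decide which determinants are strictly
positive we need local linear independence.

\begin{lemma}\label{LLI}
Let $k>0$, and let $G$ be an open interval between two adjacent knots. The
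densities $f_i$ with $G\subset J_i$ are linearly independent on every nonempty
open subinterval of $G$.
\end{lemma}

\begin{theorem}\label{SWthm}
Let $k,d,N$ be as in Theorem~\ref{main}\textup{(i)}, and let the knots be strictly
increasing. Let $i_1<\dots<i_n$, and let $x_1<\dots<x_n$ be points at which
$f_{i_1},\dots,f_{i_n}$ are continuous. Then
\[
\det\bigl[f_{i_p}(x_q)\bigr]_{p,q=1}^n>0
\quad\text{if } x_p\in J_{i_p}\text{ for all }p,
\]
and the determinant vanishes otherwise.
\end{theorem}

The continuity assumption excludes at most the knots. For real shadows with
$N\ge4$ it excludes nothing, since these are continuous everywhere
\cite[Sec.~6]{Real}. The passage from total positivity and local independence to
such a statement is familiar in spline theory, cf.\ \cite{CP}; we include the
short argument.

\begin{proof}
Rename the chosen functions and intervals $f_1,\dots,f_n$ and $J_1,\dots,J_n$. If
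$x_p\le u_p$, then $f_i(x_q)=0$ for $q\le p\le i$, and the determinant vanishes.
The case $x_p\ge v_p$ is symmetric.

Now let $x_p\in J_p$ for all $p$. We use induction on $n$; the case $n=1$ was
noted in Sec.~\ref{sec:dir}. If $x_{p+1}\ge v_p$ or $x_p\le u_{p+1}$ for some
$p$, the matrix is block triangular and we are done. Otherwise $x_q\in J_p$
whenever $|p-q|\le1$, so all minors of order $n-1$ are positive.

Suppose that the determinant is zero. Then there is a combination
$g=\sum c_if_i$, unique up to a factor, which vanishes at all $x_q$. The
cofactors of each column are proportional to $(c_i)$, and we may take $c_1>0$.
Replacing $x_1$ by $x$ turns the determinant into a positive multiple of $g(x)$.
Replacing $x_2$ by $x$ turns it into a negative multiple of $g(x)$. If
$x\in(x_1,x_2)$ is not a knot, both determinants are nonnegative by
Theorem~\ref{main}, so $g(x)=0$. As $(x_1,x_2)\subset J_1$ and $c_1\ne0$, this
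contradicts Lemma~\ref{LLI}. Hence the determinant is nonzero, and therefore
positive.
\end{proof}

\section{Concluding remarks}

Generalized B-splines with equal weights $k$, taken in steps of $d$ knots, are
totally positive for all orders and all knots if and only if $dk\ge1$. For
distinct knots they then also satisfy the interpolation theorem of Schoenberg
and Whitney at points of continuity. This gives a precise sense to the view
of an eigenvalue in the real shadow as half of a knot: a step by two eigenvalues
always preserves total positivity, and a step by one need not.
Theorem~\ref{crit} and Proposition~\ref{gap} give sufficient conditions which
also cover unequal weights and splines with different knots.

Two questions are not settled here. For $d=1$ and fixed $N$, Theorem~\ref{main}
does not decide the range $1-2/(N-1)\le k<1-1/N$. Moreover, our counterexamples
have clustered knots, so for equidistant knots total positivity might hold for
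all $N$ in a larger range of weights.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{mix}]
For (a), independence and \eqref{MK} give
\[
\E\prod_j(z-\tau_j)^{-\theta_j}=\prod_j\int(z-x)^{-\theta_j}\,d\D(\nu_j)(x)
=\int(z-x)^{-\theta}\,d\D(\nu)(x).
\]
For (b), differentiate \eqref{MK} with respect to $z$:
\[
\int(z-x)^{-\theta-1}\,d\D(\nu)(x)
=\sum_l\frac{k_l}{\theta}\,(z-a_l)^{-1}\prod_j(z-a_j)^{-k_j}.
\]
In each case the two compactly supported measures in question have the same
moments.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{test}]
Let $C=\{x\in K^n:x_1<\dots<x_n\}$ and
\[
\Lambda=\sum_\pi\operatorname{sgn}(\pi)\,
\mu_{\pi(1)}\otimes\dots\otimes\mu_{\pi(n)},
\]
the sum running over all permutations. Since
$\Lambda(E_1\times\dots\times E_n)=\det[\mu_i(E_l)]$, the first condition says
that $\Lambda\ge0$ on $C$. By antisymmetry,
$\int\Delta\,d\mu_1\cdots d\mu_n=\int_C\Delta\,d\Lambda$, so the first condition
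implies the second.

Conversely, take $\Delta=S\prod_{i<l}(x_l-x_i)$, where $S$ is a symmetric
polynomial nonnegative on $K^n$. Such $S$ approximate uniformly every nonnegative
continuous function on $\overline C$. Hence the measure
$\prod_{i<l}(x_l-x_i)\,\Lambda$ is nonnegative on $C$, and so is $\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LLI}]
Let $G=(a,b)$. Suppose that $\sum c_if_i$ vanishes on a subinterval of $G$, where
the sum is nonempty and all its terms have $c_i\ne0$ and $G\subset J_i$. By
analyticity it vanishes on $G$. Let $\alpha_i$ and $\beta_i$ be the total weights
of the knots of $\mu_i$ to the left and to the right of $G$, so that
$\alpha_i+\beta_i=\theta=Nk$.

\emph{The weights $\alpha_i,\beta_i$ are integers.}
Put $\sigma=\sum c_i\mu_i$ and
\begin{gather*}
S_-(z)=\int_{x\le a}(z-x)^{-\theta}d\sigma(x),\qquad
S_+(z)=\int_{x\ge b}(x-z)^{-\theta}d\sigma(x),\\
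w_i(z)=\prod_{a_j\le a}(z-a_j)^{-k}\prod_{a_j\ge b}(a_j-z)^{-k},
\end{gather*}
where the products run over the knots of $\mu_i$. These functions are holomorphic
on $(\mathbb{C}\setminus\R)\cup G$ and real on $G$. In the upper half-plane
\eqref{MK} gives
\[
\sum_ic_i\,e^{-\ii\pi\beta_i}w_i=S_-+e^{-\ii\pi\theta}S_+ .
\]
Taking imaginary parts on $G$ and continuing analytically, we obtain
\[
\sum_ic_i\sin(\pi\beta_i)\,w_i(z)=\sin(\pi\theta)\,S_+(z),\qquad
\operatorname{Im}z>0.
\]
Suppose that $i$ is the least index with $\sin\pi\beta_i\ne0$, and let
$z\to u_i$. Then $w_i$ is unbounded, while $S_+$ and the $w_l$ with $l>i$ stay
bounded, which is impossible. So all $\beta_i$ are integers. By the reflection
$x\mapsto-x$ so are all $\alpha_i$, and hence $\theta$.

\emph{Reduction to ordinary B-splines.}
Starting from $G$ and moving outwards, cut the measure $k\sum\delta_{a_j}$ into
consecutive blocks of mass one, splitting atoms where necessary. Call them
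$\rho_0,\rho_{-1},\dots$ on the left and $\rho_1,\rho_2,\dots$ on the right. The
knot measure of $\mu_i$ is $\rho_{1-\alpha_i}+\dots+\rho_{\beta_i}$. By
Lemma~\ref{mix}(a), $\mu_i=\E B_i$, where $B_i$ is the ordinary B-spline measure
with knots $\tau^{(i)}_j$, $1-\alpha_i\le j\le\beta_i$, and $\tau^{(i)}_j$ has the
law $\D(\rho_j)$. We take all these variables independent, also for different
$i$.

Choose nondegenerate intervals $E_1<E_2<\cdots$ in $G$, one for each term of the
sum. By multilinearity,
\[
\det[\mu_i(E_l)]=\E\det[B_i(E_l)].
\]
The determinant on the right is continuous in the knots. It is nonnegative by
Corollary~\ref{own}, applied to the convex hulls of the supports of the blocks.
The support of the joint law of the knots contains configurations in which
$\tau^{(i)}_j$ does not depend on $i$. For those the $B_i$ belong to one knot
sequence, and their densities are positive on $G$.

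By de Boor's form of the Schoenberg--Whitney theorem \cite{dB}, a minor of the
collocation matrix of B-splines on a common knot sequence is positive whenever
its diagonal entries are. Thus $\det[B_i(E_l)]>0$ at these configurations, and
consequently $\det[\mu_i(E_l)]>0$. This contradicts $\sum_ic_i\mu_i(E_l)=0$ for
all $l$.
\end{proof}

\end{document}
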